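# When Simple Exploration is Irreversible: A Sharp Laplacian Bound on the Covering Length

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu and Brunskill (2018) bounded the number of uniformly random actions needed to try every state-action pair of an MDP. Their bound uses the stationary distribution and one eigenvalue of the directed graph Laplacian, and it does not assume reversibility. Under the same hypothesis, we prove that the covering length is at most $M^2/2$ plus an explicit error, where $M$ is the expected maximum of a Gaussian vector built from that Laplacian. The constant $1/2$ is optimal. It was previously known for reversible walks, while general walks had such a bound only up to a large constant factor. Our bound also contains a negative term that measures the benefit of irreversibility. As a consequence, a Markov chain covers its states asymptotically no more slowly than its additive reversibilization, provided the hitting times of the latter are small compared with its cover time.

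## 1 Introduction

Acting at random and then acting greedily is the simplest way to explore an MDP. Its cost for $Q$ learning is governed by the covering length $L$, the time needed to try every state-action pair. For an irreducible MDP with $S$ states and $A$ actions, the main theorem of Liu and Brunskill (2018) is

$$
L\le 8A\ln(4SA)\left(\frac{2\ln(2/\phi_{\min})}{\ln\frac{2}{2-\lambda}}+1\right)\sum_s\frac1{\phi(s)}. \tag{1}
$$

Here $\phi$ is the stationary distribution of the random walk, and $\lambda$ is the smallest non-zero eigenvalue of the Laplacian $\mathcal L$ of Chung (2005). Importantly, (1) does not require reversibility, which fails as soon as a domain has a one-way passage.

The Laplacian averages the walk with its time reversal, so it forgets the direction in which probability flows. We ask how well $\phi$, $\mathcal L$ and $A$ can bound the covering length, and whether the forgotten directions can make exploration slower.

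Our main result, Theorem 2, bounds $L$ by $\frac12M^2+O(\sigma M+\sigma^2)$ for every irreducible MDP. Here $M$ and $\sigma^2$ are the expected maximum and the largest variance of a Gaussian vector determined by $(\phi,\mathcal L,A)$. The error for the expected covering time is smaller still. Theorem 3 shows that the leading term is attained for the Laplacian of every lazy walk. For MDPs with idle actions, it also characterizes which irreversible walks attain it. Thus, to leading order, the slowest MDP with a given lazy Laplacian is a reversible one.

## 2 Related Works

Even-Dar and Mansour (2003) analyzed $Q$ learning through the covering length. Dann et al. (2022) and Laidlaw et al. (2023) study simple exploration through other parameters, which involve the rewards. Chan et al. (2021) study repeated covering of a Markov chain.

Matthews (1988) bounded the cover time of any chain by the maximal hitting time multiplied by a harmonic sum. Commute times of a chain $P$ are at most those of its additive reversibilization $\bar P$ (Doyle and Steiner, 2011; Gaudillière and Landim, 2014). These facts already improve (1), but Matthews' bound can lose a logarithmic factor.

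For reversible chains, Ding, Lee and Peres (2012) proved that the cover time has the order of the squared expected maximum of the Gaussian free field. They also proved the upper bound with the sharp constant. The matching lower bound is due to Ding (2014) for trees and bounded degrees, and to Zhai (2018) in general, through a domination also found by Lupu (2016). Ding and Zeitouni (2012) found a logarithmic second-order discrepancy on binary trees. The general results rest on a Gaussian isomorphism theorem that needs reversibility. Our contribution is the irreversible case.

The closest work in that case is Lehec (2014), who proved the generic chaining upper bound for every irreducible chain. Combined with the results above, it gives $t_{\rm cov}(P)\le C\,t_{\rm cov}(\bar P)$ with a large universal constant $C$. Ding and Anantharam (2025) obtain a comparison from non-reversible isomorphism theorems, with an extra chain-dependent factor. Corollary 4 replaces $C$ by $1$, at the price of an additive error.

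Our proof starts from Matthews' idea of ranking the targets at random, and uses Gaussian integration by parts. Doyle and Steiner showed that commute times are squared Euclidean distances, which underlies our vector $\xi$. Lemma 13 is a quantitative form of the concentration theorem of Aldous (1991).

## 3 Preliminaries

An MDP has finite state and action sets $\mathcal S$ and $\mathcal A$, and transition probabilities $P(s'|s,a)$. Write $\mathcal V=\mathcal S\times\mathcal A$. Under uniformly random actions, the state has transition matrix $P(s,s')=\frac1A\sum_aP(s'|s,a)$. We assume throughout that $P$ is irreducible. Let $\phi$ be its stationary distribution, and put

$$
\Phi=\operatorname{diag}(\phi),\quad P^*=\Phi^{-1}P^\top\Phi,\quad \bar P=\tfrac12(P+P^*),\quad \mathcal L=I-\Phi^{1/2}\bar P\Phi^{-1/2}.
$$

**Definition 1.** Let $\tau$ be the first $t$ at which $(s_0,a_0),\dots,(s_t,a_t)$ include every pair. The covering length $L$ is the least $t$ with $\Pr(\tau\le t)\ge1/2$ from every starting pair. The expected covering time $T$ is the largest value of $\mathbb E\tau$ over starting pairs.

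The convergence time in Theorem 4 of Even-Dar and Mansour (2003) is polynomial in $L$. Each bound on $L$ below therefore gives a sample complexity bound for $Q$ learning. For a chain on states, $t_{\rm cov}$ and $t_{\rm hit}$ denote the worst-case expected cover and hitting times.

## 4 Covering Length Bound

Let $N=\Phi(I-P)$. Its symmetric part is $\Phi^{1/2}\mathcal L\Phi^{1/2}$, and its quadratic form is

$$
\mathcal E(f)=\tfrac12\sum_{s,s'}\phi(s)P(s,s')\,(f(s)-f(s'))^2 .
$$

Fix any root state $o$, and let $N_o$ be $N$ with row and column $o$ removed. Its symmetric part is positive definite by irreducibility. Define

$$
Z=N_o^{-1},\qquad G=\big(\tfrac12(N_o+N_o^\top)\big)^{-1},
$$

and extend both by zero at $o$. A matrix $C$ on states is lifted to pairs $u=(s,a)$ and $v=(s',a')$ by

$$
C^\sharp(u,v)=C(s,s')+\frac{A}{\phi(s)}\mathbf 1\{u=v\}.
$$

Let $\eta$ and $\xi$ be centered Gaussian vectors on $\mathcal V$ with covariances $G^\sharp$ and $(\frac12(Z+Z^\top))^\sharp$. Set

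$$
M=\mathbb E\max_v\eta_v,\qquad M_*=\mathbb E\big(\max_v\xi_v\big)_+,\qquad \sigma^2=\max_v\operatorname{Var}\eta_v .
$$

Given the root, $M$ and $\sigma$ depend only on $(\phi,\mathcal L,A)$. The variance $\sigma^2$ has the order of $t_{\rm hit}(\bar P)+A/\phi_{\min}$. The quantity $M_*$ is the analogue of $M$ for the commute times of $P$ itself.

**Theorem 2.** *Every irreducible MDP satisfies*

$$
T\le B:=\frac{M^2}{2}-\frac{(M-M_*)_+^2}{2}+\frac{\sigma^2}{2}\ln\Big(2+\frac{M^2}{\sigma^2}\Big)+5\sigma^2
$$

*and*

$$
L\le\min\big\{2B,\;B+12\sigma\sqrt B+24\sigma^2\big\}.
$$

Dropping the negative term gives a bound in terms of $(\phi,\mathcal L,A)$ alone. In particular, $L\le(\frac12+o(1))M^2$ whenever $\sigma=o(M)$.

The obstacle in the proof is that $Z$, which determines the hitting times, is not symmetric and so is not a covariance matrix. We express it as the cross-covariance of $\frac12(\eta+\eta')$ and $\eta$, where $\eta'$ is a second, dependent copy of $\eta$. We rank the pairs by $\eta$ along the walk, and by $\eta'$ along the walk with each excursion reversed. The average of the two resulting bounds telescopes. The details are in Appendix B.

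Call an action *idle* at $s$ if it stays at $s$ with probability one.

**Theorem 3.** *Suppose each state has at least $A_0\ge1$ idle actions.*

*(a) If $P$ is reversible, then $T\ge\frac12M^2-(1+\ln(A/A_0))\sigma^2$.*

*(b) Consider any sequence of such MDPs, reversible or not, with $A/A_0$ bounded and $\sigma=o(M)$. Then $L\sim\frac12M^2$ if and only if $M_*\sim M$.*

**Optimality for each Laplacian:** Take any MDP with $A\ge2$ whose walk is lazy, meaning $P(s,s)\ge1/2$ for all $s$. Form a new MDP with $A_0=\lfloor A/2\rfloor$ idle actions, and give the other actions the kernel $(A\bar P-A_0I)/(A-A_0)$. It has the same $(\phi,\mathcal L,A)$, and it has $T\ge\frac12M^2-3\sigma^2$. So at these parameters, no bound on $T$ in terms of $(\phi,\mathcal L,A)$ can improve on ours by more than $\frac12\sigma^2\ln(2+M^2/\sigma^2)+8\sigma^2$.

**Markov chains:** The same argument applies to covering states.

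**Corollary 4.** *Let $P$ be an irreducible chain on $S\ge2$ states. Define $M$, $M_*$, $\sigma$ and $B$ from the unlifted matrices $G$ and $\frac12(Z+Z^\top)$. Then $t_{\rm cov}(P)\le B$ and $t_{\rm cov}(\bar P)\ge\frac12M^2-\sigma^2$. Consequently,*

$$
t_{\rm cov}(P)\le t_{\rm cov}(\bar P)+\big(12+\ln(2+2\ln S)\big)\,t_{\rm hit}(\bar P).
$$

*Also, $t_{\rm cov}(P)\le(1+o(1))\,t_{\rm cov}(\bar P)$ whenever $t_{\rm hit}(\bar P)=o(t_{\rm cov}(\bar P))$.*

**Eigenvalue $\lambda$:** To return to the parameters of (1), take independent standard normals $g_s$ and $g_{s,a}$, and let

$$
M_\lambda=\mathbb E\max_{s,a}\frac{g_s/\sqrt\lambda+\sqrt A\,g_{s,a}}{\sqrt{\phi(s)}}.
$$

**Corollary 5.** *For $S\ge2$, we have $M\le M_\lambda$ and $\sigma^2\le(A+2/\lambda)/\phi_{\min}$. Equality $M=M_\lambda$ holds for $P=(1-\lambda)I+\lambda\mathbf 1\phi$. Moreover,*

$$
L\le\Big(A+\frac1\lambda\Big)\frac{3\ln(SA)+22}{\phi_{\min}}.
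$$

For $A\ge2$ and $\lambda\le1/2$, the construction above shows that $\frac12M_\lambda^2$ is the best possible leading term depending on $(\phi,\lambda,A)$.

## 5 Theoretical Bounds and Links to Benchmark Domains

**One-way grid world:** Orient the edges of the $n\times n$ torus in any way that gives each cell two incoming and two outgoing edges. The two actions follow the outgoing edges. Here (1) has order $n^6\ln^2n$. The chain $\bar P$ is simple random walk, whose hitting times are $O(n^2\ln n)$ and whose cover time is asymptotic to $\frac4\pi n^2\ln^2n$ (Dembo et al., 2004). Lifting to pairs adds only $O(n\sqrt{\ln n})$ to $M$. Theorem 2 and Corollary 4 give $L\le(\frac4\pi+o(1))n^2\ln^2n$, uniformly over these orientations.

**Chain MDP:** On states $s_0,\dots,s_n$, one action advances (staying put at $s_n$) and the other resets to $s_0$. With root $s_0$, the variances of $\eta$ at $s_i$ are $O(2^i)$. Bounding $M^2$ by their sum gives $L=O(2^n)$, which is the true order. Bound (1) is larger by a factor of order at least $n\ln n$.

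**Bandit:** With one state, $T=A\ln A+O(A)$, $\sigma^2=A$ and $M^2=A(2\ln A-\ln\ln A+O(1))$. Hence $T=B-O(\sigma^2)$, so the coefficient of the logarithm in Theorem 2 cannot be reduced.

## 6 Conclusion

The Laplacian bounds the covering length of an irreversible MDP with the same sharp constant as in the reversible case. An individual MDP can be much faster than its Laplacian suggests, as a directed cycle shows. Appendix C gives a bound with leading term $M_*^2$ for such cases. We do not know whether that term can be lowered to $\frac12M_*^2$.

## Appendix A. Preliminaries

We use the following standard facts. For (i) and (ii), see Boucheron et al. (2013). Part (iii) is Stein's integration by parts formula.

**Lemma 6.** *Let $\gamma\in\mathbb R^n$ be centered Gaussian, with variances at most $\sigma^2$.*

*(i) $0\le\mathbb E\max\gamma\le\sigma\sqrt{2\ln n}$ and $\operatorname{Var}(\max\gamma)\le\sigma^2$.*

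*(ii) (Sudakov–Fernique) If $\tilde\gamma$ is centered Gaussian and $\mathbb E(\gamma_i-\gamma_j)^2\le\mathbb E(\tilde\gamma_i-\tilde\gamma_j)^2$ for all $i,j$, then $\mathbb E\max\gamma\le\mathbb E\max\tilde\gamma$.*

*(iii) Let $(\zeta,\gamma)$ be jointly centered Gaussian. Let $F$ be Lipschitz, and almost surely $C^1$ in a neighborhood of $\gamma$. Then $\mathbb E[\zeta F(\gamma)]=\sum_i\mathbb E[\zeta\gamma_i]\,\mathbb E[\partial_iF(\gamma)]$.*

Let $X$ be a finite irreducible chain with a stationary measure $\mu$, not necessarily normalized.

**Lemma 7** (Aldous and Fill, 2002, Proposition 2.3). *Let $\theta$ be a positive stopping time of finite mean with $X_\theta=X_0=x$. Then $\mathbb E_x\#\{t<\theta:X_t=y\}/\mu(y)$ does not depend on $y$. It equals $\mathbb E_x\theta$ when $\mu$ is a probability measure.*

Fix a root $o$, let $\theta_y=\min\{t\ge0:X_t=y\}$, and define

$$
h(x,y)=\frac{\mathbb E_x\#\{0\le t<\theta_y:X_t=o\}}{\mu(o)}.
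$$

By the strong Markov property, $h$ satisfies the triangle inequality and

$$
h(x,y)=\Pr\nolimits_x(\theta_o<\theta_y)\,h(o,y). \tag{2}
$$

We write $h^*$ for the same function for the time reversal $X^*$.

**Lemma 8.** *For the chain $P$ with $\mu=\phi$, the commute time between $o$ and $s$ is $Z(s,s)$. Moreover,*

$$
h(s,s')=Z(s',s')-Z(s,s'),\qquad h^*(s,s')=Z(s',s')-Z(s',s),
$$

*and $0\le Z(s,s')\le\min\{Z(s,s),Z(s',s')\}$.*

*Proof.* Inverting $N_o$ shows that $\phi(s')Z(s,s')$ is the expected number of visits to $s'$ before $\theta_o$, starting from $s$. Hence $Z(s,s')=\Pr_s(\theta_{s'}<\theta_o)Z(s',s')$. Lemma 7, applied to a commute between $o$ and $s'\ne o$, shows that both $Z(s',s')$ and $h(o,s')$ equal the commute time. Now (2) gives the formula for $h$. Replacing $P$ by $P^*$ transposes $N$ and $Z$, which gives the remaining claims. ∎

## Appendix B. Proofs in Section 4

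### B.1 Two Copies of the Gaussian Vector

**Lemma 9.** *There are jointly Gaussian vectors $\eta,\eta'$, each centered with covariance $G^\sharp$, such that $\xi=\frac12(\eta+\eta')$ has covariance $(\frac12(Z+Z^\top))^\sharp$ and*

$$
\mathbb E[\xi_u\eta_v]=Z^\sharp(u,v),\qquad \mathbb E[\xi_u\eta'_v]=Z^\sharp(v,u).
$$

*The same holds on states, without the lift. In particular, $Z(s,s)\le G(s,s)$.*

*Proof.* On $\mathcal S\setminus\{o\}$, take $\eta$ with covariance $G$, and put $\xi=ZG^{-1}\eta$ and $\eta'=2\xi-\eta$. The map from $\eta$ to $\eta'$ is a Cayley transform. We have $\mathbb E[\xi\eta^\top]=Z$ and

$$
\mathbb E[\xi\xi^\top]=\tfrac12Z(N_o+N_o^\top)Z^\top=\tfrac12(Z+Z^\top).
$$

It follows that $\mathbb E[\xi\eta'^\top]=Z^\top$ and $\mathbb E[\eta'\eta'^\top]=2(Z+Z^\top)-2Z-2Z^\top+G=G$. The last claim holds because $\xi_s$ is the average of two variables of variance $G(s,s)$.

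Extend the three vectors by zero at $o$. To lift them, add the same independent noise $\sqrt{A/\phi(s)}\,g_{s,a}$ to each. ∎

Let $V$ be a nonempty set of target points of $X$, with $o\notin V$. We say that a matrix $K$ on $V$ *dominates* $X$ if there is a function $\beta:V\to[0,\infty)$ such that, for all $u,v\in V$,

$$
h(u,v)\le K(v,v)-K(u,v)+\beta(u)-\beta(v),\qquad h(o,v)\le K(v,v)-\beta(v). \tag{3}
$$

We call $K$ *exact* if both relations are equalities with $\beta=0$. By Lemma 8, on $V=\mathcal S\setminus\{o\}$ the matrix $Z$ is exact for $P$, and $Z^\top$ is exact for $P^*$.

For an MDP, we use the chain $X$ on $\mathcal S\cup\mathcal V$ that moves $s\to(s,a)\to s'$. It has stationary measure $\mu(s)=\phi(s)$, $\mu(s,a)=\phi(s)/A$. Between states, its functions $h$ and $h^*$ are those of Lemma 8.

**Lemma 10.** *On $V=\mathcal V$, the matrix $K=Z^\sharp$ dominates $X$, and $K^\top$ dominates $X^*$. On any set of idle pairs, $K$ is exact for $X$.*

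*Proof.* The first relation in (3) is trivial for $u=v$. Let $u=(s,a)$ and $v=(s',a')$ be distinct, and define $\beta(v)=h(v,s')$.

The chain can enter $v$ only from $s'$. Lemma 7, applied to a return to $v$, gives $\beta(v)+h(s',v)=A/\phi(s')$. Thus for every $x\ne v$,

$$
h(x,v)=h(x,s')+A/\phi(s')-\beta(v).
$$

Take $x=o$ and $x=u$, and use $h(u,s')\le\beta(u)+h(s,s')$ and Lemma 8. This gives (3). For idle pairs we have $\beta=0$ and $h(u,s')=h(s,s')$, so equality holds.

The reversed chain moves from a pair directly to its own state. Hence $h^*(u,s)=0$, and Lemma 7 gives $h^*(s',v)=A/\phi(s')$. The triangle inequality and Lemma 8 now give (3) for $X^*$ and $K^\top$, with $\beta=0$. ∎

### B.2 Following the Highest-Ranked Target

Start $X$ at $o$. Let $z_1,\dots,z_n$ be the targets in order of first visit, and let $t_1<\dots<t_n$ be the times of these visits. Put $z_0=o$, $t_0=0$, and

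$$
U_k=\{z_{k+1},\dots,z_n\},\qquad \ell_k=\#\{t<t_k:X_t=o\}/\mu(o).
$$

If $J$ is the number of excursions from $o$ needed to cover $V$, then $\ell_n=J/\mu(o)$.

Rank $V$ independently of the walk. For $k<n$, the *leader* $Y_k$ is the highest-ranked element of $U_k$. At each step, either $z_k=Y_{k-1}$ or $Y_k=Y_{k-1}$.

**Lemma 11.** *For every stopping index $\kappa\le n-1$,*

$$
\mathbb E\big[\ell_\kappa+h(z_\kappa,Y_\kappa)\big]=\mathbb E\Big[h(o,Y_0)+\sum_{k=1}^{\kappa}h(Y_{k-1},Y_k)\Big]. \tag{4}
$$

*For $\kappa=n-1$, the left side equals $\mathbb E\ell_n$.*

*Proof.* Condition on the ranking. The walk cannot reach $Y_{k-1}$ before time $t_k$. So, given the walk up to $t_{k-1}$, the mean of $\ell_k-\ell_{k-1}+h(z_k,Y_{k-1})$ is $h(z_{k-1},Y_{k-1})$. In both of the cases noted above,

$$
h(z_k,Y_k)-h(z_k,Y_{k-1})=h(Y_{k-1},Y_k).
$$

Therefore $\ell_k+h(z_k,Y_k)-\sum_{i\le k}h(Y_{i-1},Y_i)$ is a martingale, and optional stopping gives (4). The last claim follows from $Y_{n-1}=z_n$. ∎

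The next proposition is the main step. The Gaussian vectors are always independent of the walk, and $\mathbb E_g$ denotes expectation over them with the walk fixed.

**Proposition 12.** *Let $\eta,\eta'$ be jointly centered Gaussian vectors on $V$ with the same nondegenerate law and variances at most $\sigma^2$. Put $\xi=\frac12(\eta+\eta')$. Suppose that $K(u,v)=\mathbb E[\xi_u\eta_v]$ and $K'(u,v)=\mathbb E[\xi_u\eta'_v]$ are nonnegative, that $K$ dominates $X$, and that $K'$ dominates $X^*$. With $M=\mathbb E\max\eta$ and $M_*=\mathbb E(\max\xi)_+$,*

$$
\mathbb E\ell_n\le\frac{M^2}2-\frac{(M-M_*)_+^2}2+\frac{\sigma^2}2\ln\Big(2+\frac{M^2}{\sigma^2}\Big)+4\sigma^2 .
$$

*Proof.* By Cauchy–Schwarz, all entries of $K$ and $K'$ are at most $\sigma^2$.

**Step 1: reversing the excursions.** Reverse each excursion from $o$, keeping the excursions in their original order. A loop has the same probability under $X$ as its reversal has under $X^*$, so the result is a copy of $X^*$. The two walks share $J$, and they share the set $W_j$ of targets still unvisited after $j$ excursions.

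For $0\le j<J$, let $m_j=\max_{W_j}\eta$ and $m'_j=\max_{W_j}\eta'$. Let $m_J=\eta_{z_n}$ and $m'_J=\eta'_{z_n^*}$, where $z_n^*$ is the last target found by the reversed walk. Both sequences are nonincreasing. Put

$$
x_j=\tfrac12(m_j+m'_j),\qquad c_j=\max\{\sigma,x_{j-1}\},\qquad \xi^*=\big(\max_V\xi\big)_+ .
$$

**Step 2: weighting the changes of leader.** Rank by $\eta$, and let $b_k=\max_{U_k}\eta$. Let $I_j$ be the set of $k\in\{1,\dots,n-1\}$ for which $t_k$ lies in excursion $j$. If $I_j$ is empty, then $m_j=m_{j-1}$, and we omit $j$ from the sums in this step.

Otherwise write $I_j=\{k_0+1,\dots,k_1\}$, so that $b_{k_0}=m_{j-1}$ and $b_{k_1}=m_j$. Within this excursion, use the weights

$$
w_k=\Big(1-\frac{b_{k_0}-b_k}{c_j}\Big)_+,\qquad k_0\le k\le k_1 .
$$

We suppress their dependence on $j$. They are nonincreasing and start at $w_{k_0}=1$. For $k\in I_j$, the weight $w_k$ is determined by $(\eta,\eta')$ and the walk up to $t_k$.

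Let $E_k$ be the event that $z_k=Y_{k-1}$ and that, after $t_k$, the walk reaches $o$ before $Y_k$. By (2), $h(Y_{k-1},Y_k)$ is the conditional mean of $\mathbf 1_{E_k}h(o,Y_k)$, given $(\eta,\eta')$ and the walk up to $t_k$.

On $E_k$, the leader does not change again during that excursion. So $E_k$ occurs for at most one $k\in I_j$, and in that case $Y_k=Y_{k_1}$ and $w_k=w_{k_1}$. Hence

$$
\mathbb E\sum_j\sum_{k\in I_j}(1-w_k)h(Y_{k-1},Y_k)\le\mathbb E\sum_j(1-w_{k_1})h(o,Y_{k_1}).
$$

Lemma 11 now gives $\mathbb E\ell_n\le\mathbb E[h(o,Y_0)+\sum_jC_j]$, where

$$
C_j=\sum_{k\in I_j}w_k\,h(Y_{k-1},Y_k)+(1-w_{k_1})\,h(o,Y_{k_1}).
$$

Write $\rho(v)=K(v,v)-\beta(v)$, and define

$$
R_j=\sum_{k\in I_j}\big[w_{k-1}K(z_k,Y_{k-1})-w_kK(z_k,Y_k)\big].
$$

In each summand we may replace $z_k$ by $Y_{k-1}$, since both versions vanish when $z_k\ne Y_{k-1}$. By (3) and the inequality $w_k\beta(Y_{k-1})\le w_{k-1}\beta(Y_{k-1})$,

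$$
w_kh(Y_{k-1},Y_k)\le\big[w_{k-1}K(z_k,Y_{k-1})-w_kK(z_k,Y_k)\big]+w_k\rho(Y_k)-w_{k-1}\rho(Y_{k-1}).
$$

Summing over $I_j$ and using $h(o,\cdot)\le\rho$ gives $C_j\le R_j+\rho(Y_{k_1})-\rho(Y_{k_0})$. The $\rho$ terms telescope over $j$. Since $h(o,Y_0)\le\rho(Y_0)$ and $\rho\le\sigma^2$, we obtain

$$
\mathbb E\ell_n\le\sigma^2+\mathbb E\sum_jR_j. \tag{5}
$$

**Step 3: integration by parts.** Fix the walk. Let $\psi(c,d)=\int_0^d(1-y/c)_+\,dy$. For $k\in I_j$, put

$$
\delta_k=\psi(c_j,b_{k_0}-b_k)-\psi(c_j,b_{k_0}-b_{k-1})\ge0 .
$$

For $d\ge0$, we have $\partial_d\psi=(1-d/c)_+$ and $\partial_c\psi=\min(d,c)^2/(2c^2)$. Thus $\delta_k$ is a Lipschitz function of $(\eta,\eta')$. Almost surely all the maxima are attained uniquely and $x_{j-1}\ne\sigma$, so Lemma 6(iii) applies.

The derivatives of $\delta_k$ in its arguments $b_{k-1}$, $b_k$ and $b_{k_0}$ are $w_{k-1}$, $-w_k$ and $-(w_{k-1}-w_k)$. Its derivative in $c_j$ is nonnegative. Also $c_j$ is nondecreasing in every coordinate of $(\eta,\eta')$, and $K,K'\ge0$. The dependence through $c_j$ therefore contributes a nonnegative term, and

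$$
\mathbb E_g[\xi_{z_k}\delta_k]\ge\mathbb E_g\big[w_{k-1}K(z_k,Y_{k-1})-w_kK(z_k,Y_k)-\sigma^2(w_{k-1}-w_k)\big].
$$

Since $z_k\in W_{j-1}$, we have $\xi_{z_k}\le e_j:=\min\{(x_{j-1})_+,\xi^*\}$. With $d=m_{j-1}-m_j$, we also have $\sum_{k\in I_j}\delta_k=\psi(c_j,d)$ and $1-w_{k_1}=\min(1,d/c_j)$. Summing over $I_j$ gives $\mathbb E_gR_j\le\mathbb E_gF_j(m_{j-1}-m_j)$, where

$$
F_j(d)=\int_0^d\Big[e_j\Big(1-\frac y{c_j}\Big)_++\frac{\sigma^2}{c_j}\mathbf 1\{y<c_j\}\Big]dy .
$$

As $F_j(0)=0$, inequality (5) becomes

$$
\mathbb E\ell_n\le\sigma^2+\mathbb E\sum_{j=1}^JF_j(m_{j-1}-m_j).
$$

Apply Steps 2 and 3 to the reversed walk, with $\eta$ and $\eta'$ exchanged. This gives the same inequality with $m'$ in place of $m$ and with the *same* functions $F_j$. Each $F_j$ is concave, so averaging the two inequalities gives

$$
\mathbb E\ell_n\le\sigma^2+\mathbb E\sum_{j=1}^JF_j(x_{j-1}-x_j). \tag{6}
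$$

**Step 4: telescoping.** In the integral for $F_j(x_{j-1}-x_j)$, substitute $y=x_{j-1}-r$, so that $x_j\le r\le x_{j-1}$. Write $\hat r=\max(r,\sigma)$.

The first term of the integrand is at most $\xi^*$. It is at most $r_+$ if $x_{j-1}\ge\sigma$, and at most $\sigma$ otherwise. So it is at most $\min(\hat r,\xi^*)\le\hat r-(r-\xi^*)_+$. The second term is at most $\sigma^2/\hat r$.

An antiderivative of $\hat r+\sigma^2/\hat r$ is

$$
\Lambda(r)=\begin{cases}2\sigma r,&r\le\sigma,\\[2pt] \frac12r^2+\sigma^2\ln(r/\sigma)+\frac32\sigma^2,&r\ge\sigma.\end{cases}
$$

Since $\xi^*\ge0$, it follows that

$$
\sum_jF_j(x_{j-1}-x_j)\le\Lambda(x_0)-\tfrac12(x_0-\xi^*)_+^2-\Lambda(x_J)+\tfrac12(x_J)_+^2 . \tag{7}
$$

For every real $r$,

$$
2\sigma r\le\Lambda(r)\le\tfrac12r^2+\tfrac12\sigma^2\ln(1+r^2/\sigma^2)+\tfrac32\sigma^2 .
$$

Given the walk, $x_J$ is a centered Gaussian with variance at most $\sigma^2$. The last two terms of (7) therefore have total mean at most $\sigma^2/4$.

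Finally, $\mathbb Ex_0=M$ and $\mathbb Ex_0^2\le\mathbb E(\max\eta)^2\le M^2+\sigma^2$. Jensen's inequality gives

$$
\mathbb E\Lambda(x_0)\le\tfrac12M^2+\tfrac12\sigma^2\ln(2+M^2/\sigma^2)+2\sigma^2,\qquad \mathbb E(x_0-\xi^*)_+^2\ge(M-M_*)_+^2 .
$$

Inserting these bounds into (6) and (7) proves the proposition. ∎

### B.3 From the Mean to the Covering Length

**Lemma 13.** *Consider a finite irreducible chain whose expected hitting times are at most $H$. From a fixed start, let $\tau$ be its cover time and $\bar\tau=\mathbb E\tau$. For $x>0$ and either sign,*

$$
\Pr\Big(\pm(\tau-\bar\tau)>8\sqrt{H(\bar\tau+H)x}+4Hx\Big)\le e^{-x}.
$$

*Proof.* Let $f_t$ be the expected remaining cover time, given the walk up to time $t$. Then $\min(t,\tau)+f_t$ is a martingale. The expected time to cover a set is monotone in the set, and it changes by at most $H$ when the start is moved. Hence $f_{t+1}\ge f_t-H$, and $f_{t'}\le f_t+H$ for all $t'\ge t$.

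For $0\le i\le q=\lceil\bar\tau/H\rceil$, let $r_i=(\bar\tau-iH)_+$ and $\tau_i=\min\{t:f_t\le r_i\}$. Then $\tau_0=0$ and $\tau_q=\tau$. The values $f_{\tau_i}$ lie in $[r_i-H,r_i]$ and are nonincreasing in $i$.

On $\{\tau_{i-1}\le t<\tau_i\}$, optional stopping shows that $\tau_i-t$ has conditional mean at most $(r_{i-1}+H)-(r_i-H)\le3H$. Bound $(\tau_i-\tau_{i-1})^p$ by $p!$ times the number of nondecreasing $p$-tuples of times in $[\tau_{i-1},\tau_i)$, and condition successively. This shows that its mean, given the walk up to $\tau_{i-1}$, is at most $p!(3H)^p$.

The martingale differences $D_i=\tau_i-\tau_{i-1}+f_{\tau_i}-f_{\tau_{i-1}}$ sum to $\tau-\bar\tau$. They satisfy $|D_i|\le\max(\tau_i-\tau_{i-1},2H)$, so their conditional absolute moments of order $p\ge2$ are at most $p!(4H)^p$. Therefore

$$
\ln\mathbb Ee^{\alpha(\tau-\bar\tau)}\le\frac{16qH^2\alpha^2}{1-4H|\alpha|}\qquad\text{for }|\alpha|<\frac1{4H}.
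$$

Chernoff's bound shows that each one-sided deviation beyond $8H\sqrt{qx}+4Hx$ has probability at most $e^{-x}$. Since $qH\le\bar\tau+H$, the lemma follows. ∎

**Theorem 2** (Restated). *Every irreducible MDP has $T\le B$ and $L\le\min\{2B,\,B+12\sigma\sqrt B+24\sigma^2\}$.*

*Proof.* Lemmas 8–10 verify the hypotheses of Proposition 12 with $V=\mathcal V$. From any pair, the MDP next reaches $o$ in expected time at most $1+\max_sZ(s,s)\le\sigma^2$. By Wald's identity, the following $J$ excursions take $\mathbb EJ/\phi(o)=\mathbb E\ell_n$ steps of the MDP on average. Thus $T\le\sigma^2+\mathbb E\ell_n\le B$. Markov's inequality gives $L\le2T$.

Wald's identity also shows that, from $o$, a pair $v$ is tried within expected time $h(o,v)\le\sigma^2$. So the chain of pairs has hitting times at most $2\sigma^2$. Lemma 13 with $x=1$ gives

$$
|L-T|\le12\sigma\sqrt T+24\sigma^2, \tag{8}
$$

which completes the proof. ∎

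### B.4 When the Bound is Attained

Suppose $K$ is exact, and set $K(o,\cdot)=0$. Write $\Gamma_k=K(z_k,Y_{k-1})-K(z_k,Y_k)$. Substituting the equalities (3) into (4) gives

$$
\mathbb E\ell_\kappa=\mathbb E\Big[\sum_{k\le\kappa}\Gamma_k+K(z_\kappa,Y_\kappa)\Big],\qquad
\mathbb E\ell_n=\mathbb E\Big[\sum_{k<n}\Gamma_k+K(z_n,z_n)\Big]. \tag{9}
$$

For Theorem 3, let $V$ consist of exactly $A_0$ idle pairs at each state. By Lemma 10, $K=Z^\sharp$ is exact on $V$. The quantity $\mathbb E\ell_n$ is the expected time to cover $V$ and return to $o$, so

$$
T\ge\mathbb E\ell_n-\sigma^2. \tag{10}
$$

*Proof of Theorem 3(a).* Here $K=G^\sharp$. Consider any list of pairs that is independent of $\eta$. Define $b_k$, $Y_k$ and $\Gamma_k$ from that list as before, ranking by $\eta$. Lemma 6(iii) gives

$$
\mathbb E\Gamma_k=\mathbb E[(b_{k-1}-b_k)\eta_{z_k}]=\mathbb E[(b_{k-1}-b_k)b_{k-1}]\ge\tfrac12\mathbb E[b_{k-1}^2-b_k^2]. \tag{11}
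$$

List $\mathcal V\setminus V$ first, in uniformly random order, and then $V$ in order of first visit. In the first part of the list, $\Gamma_k$ vanishes unless the leader changes, and it is always at most $\sigma^2$.

The law of $\eta$ is invariant under permuting the actions at each state. So the $i$ highest pairs all lie outside $V$ with probability at most $(1-A_0/A)^i$. Given this event, the $i$th highest pair becomes a leader with probability $1/i$. The expected number of changes of leader in the first part is therefore at most

$$
\sum_{i\ge1}\frac{(1-A_0/A)^i}{i}=\ln(A/A_0).
$$

Sum (11) over the whole list, and apply (9) to the second part. The final term $K(z_n,z_n)$ in (9) absorbs the last square in the telescoping sum, so

$$
\mathbb E\ell_n+\sigma^2\ln(A/A_0)\ge\tfrac12\mathbb E\big(\max_{\mathcal V}\eta\big)^2\ge\tfrac12M^2 .
$$

Now use (10). ∎

*Proof of Theorem 3(b).* Since $\xi=\frac12(\eta+\eta')$, we have $\mathbb E\max\xi\le M$. Also $0\le M_*-\mathbb E\max\xi\le\sigma$. Hence $M_*\le M+\sigma$, and the "only if" direction follows from Theorem 2.

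Suppose now that $M_*\sim M$. By Theorem 2, (8) and (10), it suffices to show that $\mathbb E\ell_{n-1}\ge\frac12M^2-o(M^2)$.

For the targets $V$, put $p_k=\max_{U_k}\xi$ and $b_k=\max_{U_k}\eta$. Let $\bar p_k=\mathbb E_gp_k$ and $\bar b_k=\mathbb E_gb_k$. Then

$$
0\le\bar p_k\le\bar b_k\le M,\qquad \bar p_{n-1}=0,\qquad \bar p_{k-1}-\bar p_k\le\mathbb E_g(\xi_{z_k}-\xi_{z_n})_+\le\sigma .
$$

The set $\mathcal V$ is a union of $\lceil A/A_0\rceil$ sets, on each of which $\max\xi$ has the law of $p_0$. Since $\operatorname{Var}p_0\le\sigma^2$, this gives $\bar p_0\ge M_*-O(\sigma)$, and so $\bar p_0\sim M$.

Write $\Delta p_k=p_{k-1}-p_k$ and $\Delta b_k=b_{k-1}-b_k$. When we rank by $\eta$, integration by parts gives

$$
\mathbb E_g\Gamma_k=\mathbb E_g[\xi_{z_k}\Delta b_k]\le\mathbb E_g[p_{k-1}\Delta b_k].
$$

When we rank by $\xi$, we use $\mathbb E[\eta'_u\xi_v]=K(u,v)$ and $\eta'=2\xi-\eta$ to get

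$$
\mathbb E_g\Gamma_k=\mathbb E_g[\eta'_{z_k}\Delta p_k]\ge\mathbb E_g[(2p_{k-1}-b_{k-1})\Delta p_k].
$$

By (9), every stopping index $\kappa\le n-1$ that depends only on the walk satisfies

$$
\mathbb E\sum_{k\le\kappa}(2p_{k-1}-b_{k-1})\Delta p_k\;\le\;\mathbb E\ell_\kappa\;\le\;\mathbb E\sum_{k\le\kappa}p_{k-1}\Delta b_k+\sigma^2. \tag{12}
$$

The decrease of $p(b-p)$ at step $k$ equals

$$
p_{k-1}\Delta b_k-(2p_{k-1}-b_{k-1})\Delta p_k-\Delta p_k\Delta b_k+(\Delta p_k)^2.
$$

Summing this and using (12) gives

$$
\mathbb E[p_\kappa(b_\kappa-p_\kappa)]\le\mathbb E[p_0(b_0-p_0)]+\mathbb E\sum_{k<n}\Delta p_k\Delta b_k+\sigma^2. \tag{13}
$$

Fix a positive integer $Q$. For $0\le i<Q$, let $\kappa_i=\min\{k:\bar p_k\le(1-i/Q)\bar p_0\}$, and let $\kappa_Q=n-1$. Across each block $\kappa_i<k\le\kappa_{i+1}$, the value $\bar p$ falls by at most $d=M/Q+\sigma$. By Lemma 6(i), replacing two differences of maxima by their Gaussian means changes the mean of their product by at most $4\sigma^2$.

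On each block, $\sum\Delta p_k\Delta b_k$ is at most the product of the total drops of $p$ and $b$. Therefore $\mathbb E\sum_k\Delta p_k\Delta b_k\le dM+4Q\sigma^2$. As $Q$ is arbitrary, this expectation is $o(M^2)$. We also have $\bar b_0-\bar p_0=o(M)$. So (13) gives

$$
\mathbb E[\bar p_\kappa(\bar b_\kappa-\bar p_\kappa)]=o(M^2),
$$

uniformly in $\kappa$. For fixed $Q$ and $i<Q$, we have $\bar p_{\kappa_i}\ge\bar p_0/Q-\sigma$. Hence $\mathbb E[\bar b_{\kappa_i}-\bar p_{\kappa_i}]=o(M)$, and

$$
\begin{aligned}
\mathbb E\sum_{k<n}(b_{k-1}-p_{k-1})\Delta p_k
&\le\sum_{i<Q}\mathbb E\big[(b_{\kappa_i}-p_{\kappa_{i+1}})(p_{\kappa_i}-p_{\kappa_{i+1}})\big]\\
&\le Q\big(d\,(d+o(M))+4\sigma^2\big)=\frac{M^2}Q+o(M^2).
\end{aligned}
$$

Finally, $\mathbb E\sum_{k<n}p_{k-1}\Delta p_k\ge\frac12\mathbb E[p_0^2-p_{n-1}^2]\ge\frac12(\bar p_0^2-\sigma^2)$. The left inequality of (12) now gives $\mathbb E\ell_{n-1}\ge(\frac12-\frac1Q-o(1))M^2$. Let $Q\to\infty$. ∎

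### B.5 The Corollaries

*Proof of Corollary 4.* Apply Proposition 12 to $P$, with $V=\mathcal S\setminus\{o\}$ and the unlifted vectors of Lemma 9. Its bound is nondecreasing in $M\ge0$, and $0\le\mathbb E\max_V\eta\le M$. Reaching $o$ takes expected time at most $\sigma^2$, so $t_{\rm cov}(P)\le B$.

For $\bar P$, the matrix $G$ is exact. Then (9) and (11) give

$$
t_{\rm cov}(\bar P)+\sigma^2\ge\mathbb E\ell_n\ge\tfrac12\mathbb E\big(\max_V\eta\big)^2\ge\tfrac12M^2.
$$

Lemma 8 applied to $\bar P$ gives $\sigma^2\le2t_{\rm hit}(\bar P)$. The additive comparison follows from $M^2\le2\sigma^2\ln S$. The asymptotic comparison follows from $M^2\le2t_{\rm cov}(\bar P)+2\sigma^2$. ∎

*Proof of Corollary 5.* By the definition of $G$, the unlifted vector satisfies

$$
\mathbb E(\eta_s-\eta_{s'})^2=\sup_{f\text{ nonconstant}}\frac{(f(s)-f(s'))^2}{\mathcal E(f)}. \tag{14}
$$

We have $\mathcal E(f)\ge\lambda\operatorname{Var}_\phi f$, with equality for every $f$ when $P=(1-\lambda)I+\lambda\mathbf 1\phi$. For $s\ne s'$, Cauchy–Schwarz shows that the supremum of $(f(s)-f(s'))^2/\operatorname{Var}_\phi f$ is $1/\phi(s)+1/\phi(s')$.

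Lemma 6(ii) now gives $M\le M_\lambda$, together with the equality case. Taking $s'=o$ gives the bound on $\sigma^2$. Lemma 6(i) gives $M_\lambda^2\le2(A+1/\lambda)\ln(SA)/\phi_{\min}$. Since $\ln(2+x)\le1+x/2$,

$$
L\le2B\le\tfrac32M^2+11\sigma^2, \tag{15}
$$

and the stated bound follows. ∎

## Appendix C. Covering Length Bounds from Other Structural Properties

### C.1 Commute Times

When irreversibility shortens commute times substantially, the following bound improves on Theorem 2. It is a form of Lehec's bound with an explicit leading constant.

**Theorem 14.** *With $\sigma_*^2=\max_vZ^\sharp(v,v)$,*

$$
T\le M_*^2+\sigma_*^2\ln(2+M_*^2/\sigma_*^2)+9\sigma_*^2 .
$$

*Proof.* Let $K=Z^\sharp$. By Lemma 8, both $K(u,v)$ and $K(v,u)$ lie in $[0,K(v,v)]$. By Lemma 10, $K+K^\top$ therefore dominates both $X$ and $X^*$. Apply Proposition 12 with both Gaussian vectors equal to $\sqrt2\,\xi$, whose covariance is $K+K^\top$. Reaching $o$ adds at most $\sigma_*^2$. ∎

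### C.2 Diameter

Let $D$ be the diameter of the MDP: the maximum, over ordered pairs of states, of the least expected travel time achievable by a policy. It can replace the eigenvalue.

**Theorem 15.** *For $S\ge2$, we have $L\le(9\ln(SA)+33)\,AD/\phi_{\min}$.*

*Proof.* Run a policy that travels from $x$ to $o$ in expected time at most $D$. Let $\nu(s)$ be its expected number of visits to $s$ before arrival, so that $\sum_s\nu(s)\le D$. Erase the loops of its path, and let $q(s,s')$ be the probability that the remaining path uses the edge $(s,s')$. Then $\sum_{s'}q(s,s')\le1$ and $q(s,s')\le A\,\nu(s)P(s,s')$. By Cauchy–Schwarz,

$$
(f(x)-f(o))^2=\Big(\sum_{s,s'}q(s,s')(f(s)-f(s'))\Big)^2
\le2\mathcal E(f)\sum_{q(s,s')>0}\frac{q(s,s')^2}{\phi(s)P(s,s')}
\le\frac{2AD}{\phi_{\min}}\mathcal E(f).
$$

By (14) and $D\ge1$, this gives $\sigma^2\le3AD/\phi_{\min}$. Combine this with (15) and $M^2\le2\sigma^2\ln(SA)$. ∎
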